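# Penalized Maximum Likelihood for Skew-Laplace-Normal Mixtures: Convergence Rates and a Critical Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized likelihood of a skew-Laplace-normal mixture when the number of fitted components may grow with the sample size $n$. Suppose that the true components have distinct locations and nonzero skewness parameters. For sufficiently steep penalties, every estimator whose penalized likelihood nearly reaches that of the truth is strongly consistent with up to $n^{1/5}/(\log n)^{A'}$ components, for some constant $A'$. For an explicit steep penalty this statement fails with $n^{1/5}(\log n)^3$ components, so the exponent $1/5$ is critical. For a fixed number of components, we determine which mixing distributions are identifiable and obtain almost sure rates at all of them. Under a mild scale penalty that stays bounded at the truth, fitted components of non-vanishing weight converge at rate $(\log n/n)^{1/3}$ in location and $(\log n/n)^{1/4}$ in scale and skewness. These exponents cannot be improved in the over-fitted model.

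**Keywords:** Skew-Laplace-Normal mixtures, penalized maximum likelihood, strong consistency, growing order, identifiability, convergence rate

## INTRODUCTION

Finite mixtures with skewed components are used for heterogeneous data whose subpopulations are asymmetric. The Skew-Laplace-Normal (SLN) distribution is obtained by applying Azzalini's skewing construction [1] to the Laplace law, and its mixtures were studied by Doğru and Arslan [2]. For location $\xi$, scale $\omega>0$ and skewness $\alpha$, put $\lambda=1/\omega$, $\eta=\alpha/\omega$ and $\theta=(\xi,\lambda,\eta)$. The SLN density is

$$f(y;\theta)=\lambda e^{-\lambda|x|}\Phi(\eta x),\qquad x=y-\xi, \tag{1}$$

where $\Phi$ and $\phi$ denote the standard normal distribution function and density.

Let $\Gamma_p$ be the set of mixing distributions $G=\sum_k\pi_k\delta_{\theta_k}$ with at most $p$ atoms, and let $f_G=\sum_k\pi_kf(\cdot;\theta_k)$. The observations $Y_1,Y_2,\dots$ are independent with density $f_0=f_{G_0}$, where $G_0=\sum_{j=1}^{p_0}\pi_{0j}\delta_{\theta_{0j}}$ has distinct atoms and positive weights. The log-likelihood $l_n(G)=\sum_{i\le n}\log f_G(Y_i)$ is unbounded when $p\ge2$. One therefore maximizes

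$$pl_n(G)=l_n(G)-J_n(G),\qquad J_n(G)=\sum_kq_n(\omega_k,\alpha_k),\qquad q_n\ge0. \tag{2}$$

Theorems 4 and 6 of Wu and Yang [3] state that, for fixed $p\ge p_0$, every sequence in $\Gamma_p$ along which $pl_n(G)-pl_n(G_0)$ is bounded below converges to $G_0$ almost surely. Their argument follows Chen, Tan and Zhang [4] for normal mixtures and Jin et al. [5] for skew normal mixtures. Tanaka [6] allows much weaker penalties in location-scale mixtures of known order. All these results keep $p$ fixed.

Rates for over-fitted mixtures go back to Chen [7] and are refined in [8–10], for smooth kernels and bounded order. The benchmark for a strongly identifiable kernel on a compact parameter space is $(\log n/n)^{1/4}$ [9]. For Laplace kernels, rates with infinitely many components are known when the components share one scale, either known [11,12] or unknown [13]. These results do not cover (1), which is not differentiable in $\xi$ and gives each component its own scale and skewness.

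This paper strengthens the consistency theorem of [3] in three ways.

1. **Growing order.** When the true locations are distinct and the true skewness parameters are nonzero, $p$ may grow polynomially in $n$. With steep penalties it may reach $n^{1/5}$ up to a logarithmic factor, and this exponent is sharp for the statement about all near-maximizers (Theorems 3–5).
2. **Rates.** For fixed $p$ and identifiable $G_0$, we obtain almost sure rates with no restriction on the parameter space and no skewness penalty. The location rate is faster than the smooth benchmark (Theorems 1 and 2).
3. **Exact scope.** The identity
$$f(y;\xi,\lambda,\eta)+f(y;\xi,\lambda,-\eta)=2f(y;\xi,\lambda,0) \tag{3}$$
shows that the theorem of [3] needs an identifiability hypothesis. We give the necessary and sufficient one (Theorem 1).

The mechanism is that every component puts a concave kink into the density. These kinks cannot cancel one another, and $p$ of them can be hidden only to an accuracy of about $p^{-2}$.

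The next section contains the lemmas and the conditions on the penalty. The theorems and a discussion follow. All proofs are in the Appendix.

## PRELIMINARIES

### Technical Lemmas

Write $h=h(G)=\|\sqrt{f_G}-\sqrt{f_0}\|_2$ and $u=f_G-f_0$, so that $\|u\|_1\le2h$. Primes on densities denote derivatives in $y$, and $\nabla$ acts on $\theta$. The constants $c,C>0$ may depend on $G_0$.

Fix $\delta\in(0,1/2)$ so small that the boxes $V_j=\{\|\theta-\theta_{0j}\|_\infty\le\delta\}$ are disjoint and lie in $\{\lambda>0\}$, and distinct true locations are more than $4\delta$ apart. Let $V_0$ be the rest of the parameter space. On $V_j$ put $\Delta\theta=\theta-\theta_{0j}$. We use the losses

$$L(G)=G(V_0)+\sum_{j=1}^{p_0}\Big\{|G(V_j)-\pi_{0j}|+\Big\|\int_{V_j}\Delta\theta\,dG\Big\|+\int_{V_j}\|\Delta\theta\|^2dG\Big\},$$

$$M(G)=\sum_{j=1}^{p_0}\int_{V_j}|\Delta\xi|^{3/2}dG .$$

The first is a cell-wise loss of the type introduced in [9]. It tends to zero exactly when $G\to G_0$ weakly. The second measures the locations more finely.

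Lemma 1 combines the bracketing method of Wong and Shen [14] with the observation, used in [6], that a very narrow component fits only one data point.

**Lemma 1.** Fix $D\ge5$. There is a constant $C$ such that, almost surely for all large $n$, for all $p\le n$ and $G\in\Gamma_p$,

$$l_n(G)-l_n(G_0)\le-nh(G)^2+Cp\log n+\sum_{k:\,\omega_k<n^{-D}}\log(1/\omega_k).$$

**Lemma 2.** To each of finitely many distinct pairs $(\xi,\lambda)$, with $\lambda>0$, attach a function of $x=y-\xi$ which, on each half-line $\sigma x>0$, $\sigma=\pm1$, has the form

$$\lambda e^{-\sigma\lambda x}\Big[T(x)+\sum_{a}\big\{P_a(x)\big(\Phi(ax)-\tfrac12\big)+Q_a(x)\phi(ax)\big\}\Big].$$

Here $a$ ranges over a finite set of positive numbers, and $T,P_a,Q_a$ are polynomials depending on $(\xi,\lambda,\sigma)$. If these functions sum to zero almost everywhere, then all the polynomials vanish.

**Lemma 3.** Let $\theta\in V_j$, and let $\chi(y)$ indicate that $y$ lies between $\xi$ and $\xi_{0j}$. Uniformly in $\theta$ and $y\notin\{\xi,\xi_{0j}\}$,

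$$f(y;\theta)=f(y;\theta_{0j})+\Delta\theta\cdot\nabla f(y;\theta_{0j})-\lambda^2|y-\xi|\chi(y)+O(\|\Delta\theta\|^2e^{-c|y|}), \tag{4}$$

$$f''(y;\theta)=f''(y;\theta_{0j})+\Delta\theta\cdot\nabla f''(y;\theta_{0j})+O(\|\Delta\theta\|^2+\chi(y)). \tag{5}$$

If $\eta_{0j}\ne0$ and $\Delta\theta$ is small enough, then $e^{-c|y|}$ in (4) may be replaced by $f(y;\theta_{0j})^{3/4}$.

We also use three facts that follow directly from (1):

- $f\le\min(\lambda,1/|x|)$.
- $f'$ jumps by $-\lambda^2$ at $\xi$, whatever the value of $\eta$.
- If $\lambda,|\eta|\le S$, then $|f^{(k)}|\le C_k\lambda S^k$ away from $\xi$.

### Choice of Penalties

The penalty may depend on the data. Each condition below is to hold almost surely for all large $n$.

**Condition 1.** For some fixed $D\ge5$, $q_n(\omega,\alpha)\ge2\log(1/\omega)$ whenever $\omega<n^{-D}$.

**Condition 2 (steepness).** For some fixed $B>0$, $q_n(\omega,\alpha)\ge n$ whenever $\max(1/\omega,|\alpha|)\ge(\log n)^B$.

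Let $s_n^2$ be the sample variance. Up to an additive constant, the penalty recommended in [3,5] is

$$q_n=a_n\Big(\frac{s_n^2}{\omega^2}+\log\frac{\omega^2}{s_n^2}-1\Big)+b_n\{\alpha^2-\log(1+\alpha^2)\}. \tag{6}$$

It satisfies Condition 1 if $a_n\ge n^{-C}$ for some $C$ and $b_n\ge0$. The penalty

$$q_n=n^{-1}\{\exp(s_n/\omega)+\cosh\alpha-2\} \tag{7}$$

satisfies both conditions, and also the conditions of [3].

Our theorems concern the sets of near-maximizers

$$E_n(p,r)=\{G\in\Gamma_p:\ pl_n(G)\ge l_n(G_0)-r\},\qquad r\ge0 .$$

For $p\ge p_0$, any penalized MLE over $\Gamma_p$ belongs to $E_n(p,J_n(G_0))$. Under Condition 1, Lemma 1 shows that almost surely for all large $n$,

$$nh(G)^2+\tfrac12J_n(G)\le Cp\log n+r\qquad\text{for all }p\le n,\ r\ge0,\ G\in E_n(p,r). \tag{8}$$

This setting contains that of [3]. After a constant shift of size $o(n)$, their penalties are nonnegative and satisfy Condition 1. Their near-maximizers then lie in $E_n(p,r_n)$ with $r_n=o(n)$, provided that the skewness penalty is $o(n)$ at the truth, as their proof also requires.

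## CONSISTENCY OF THE PENALIZED MLE

### Consistency and Rates When $p$ Is Fixed

Call a true atom $(\xi,\lambda,\eta)$ *mirrored* if $(\xi,\lambda,-\eta)$ is also a true atom. In particular, every atom with $\eta=0$ is mirrored. Consider the following condition.

**(I)** Either no true atom is mirrored, or $p=p_0$ and no mirrored atom shares its pair $(\xi,\lambda)$ with another true atom.

**Theorem 1.** Fix $p\ge p_0$.

(a) If (I) holds, then $L(G)+M(G)\le C_p\,h(G)$ for all $G\in\Gamma_p$. Hence, under Condition 1, there is a constant $C$ such that almost surely for all large $n$ and all $r\ge0$,

$$\sup_{G\in E_n(p,r)}\{L(G)+M(G)\}\le C\sqrt{\frac{\log n+r}{n}} .$$

(b) If (I) fails, there is $G_1\in\Gamma_p$ with $G_1\ne G_0$ and $f_{G_1}=f_0$.

Part (a) gives strong consistency whenever $r=o(n)$. In case (b), $pl_n(G_1)-pl_n(G_0)$ stays bounded for any penalty that is bounded in $n$ at each parameter value. For such penalties, the conclusion of Theorems 4 and 6 of [3] therefore holds exactly when (I) does.

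For $r=O(\log n)$, part (a) gives the following rates.

- The mass outside the boxes, the errors in the box masses and the errors in the box means are $O(\sqrt{\log n/n})$. If $p=p_0$, all parameters converge at this rate.
- A fitted component whose weight is bounded below is within $O((\log n/n)^{1/3})$ of a true component in location, and within $O((\log n/n)^{1/4})$ of it in scale and skewness.

The next result shows that the exponents $1/3$ and $1/4$ are the best possible.

**Theorem 2.** Let $\eta_{01}\neq0$, and form $G^{(n)}\in\Gamma_{p_0+1}$ by splitting the first true atom into equal halves at $\theta_{01}\pm t_ne$. Suppose that $e=(1,0,0)$ and $t_n=o(n^{-1/3})$, or that $e=(0,1,0)$ and $t_n=o(n^{-1/4})$. Then the total variation distance between the laws of the sample under $G^{(n)}$ and $G_0$ tends to zero, and $l_n(G^{(n)})-l_n(G_0)\to0$ in probability.

The second split changes both $\omega$ and $\alpha$ by amounts of order $t_n$.

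### Consistency When $p$ Grows with $n$

The constant $C_p$ in Theorem 1 comes from a compactness argument that gives no control over its growth. The next theorem supplies that control.

**Theorem 3.** Suppose that the true locations are distinct and the true skewness parameters are nonzero. There are constants $A,C$, depending only on $G_0$ and $\delta$, such that

$$L(G)+M(G)\le C\,p^2S^A\,h(G) \tag{9}$$

for every $p\ge1$, every $S\ge2$, and every $G\in\Gamma_p$ whose atoms satisfy $\lambda,|\eta|\le S$.

The fitted locations and weights are unrestricted in (9), and the scales have no upper bound. Combining (8) and (9) gives our main result.

**Theorem 4.** Suppose that the true locations are distinct and the true skewness parameters are nonzero.

(a) Under Conditions 1 and 2, there is a constant $A'$ such that almost surely for all large $n$, all $p\le n^{1/5}$ and all $0\le r\le n/4$,

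$$\sup_{G\in E_n(p,r)}\{L(G)+M(G)\}\le(\log n)^{A'}p^2\sqrt{\frac{p+r}{n}} .$$

In particular, if $p_n\le n^{1/5}/(\log n)^{A'}$ and $r_n=O(n^{1/5})$, then almost surely every sequence $G_n\in E_n(p_n,r_n)$ converges to $G_0$.

(b) There is $\beta>0$, depending only on $G_0$, such that the same convergence holds for the penalty (6) whenever $a_n,b_n\in[n^{-\beta},n^\beta]$, $p_n\le n^\beta$ and $r_n=O(n^\beta)$.

The bound in (a) is simultaneous in $p$, so the number of components may be chosen from the data.

**Theorem 5.** Let $G_0$ be any finite mixing distribution, and put $\omega_n=(\log n)^{-2/3}$. Suppose that $q_n(\omega_n,0)=O((\log n)^{-3})$ almost surely, and that $p_n\ge n^{1/5}(\log n)^3$. Then, almost surely for all large $n$, there is $G_n\in\Gamma_{p_n}$ whose components all have scale $\omega_n$ and skewness zero, and which satisfies

$$pl_n(G_n)\ge l_n(G_0)+cn^{1/5}\ge pl_n(G_0).$$

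In particular, $G_n\in E_n(p_n,0)$ but $G_n$ does not converge to $G_0$.

The penalty (7) meets the hypotheses of both Theorem 4(a) and Theorem 5. For this penalty and every $G_0$ covered by Theorem 4, the critical growth exponent is therefore $1/5$. It also follows that the power $p^2$ in (9) cannot be lowered, whatever the value of $A$: a smaller power would extend the proof of Theorem 4(a) into the range of Theorem 5.

## DISCUSSION

Under the assumptions of Theorem 4, the penalized likelihood recovers the mixing distribution even when polynomially many components are fitted. No such result can follow from consistency of the density alone, because the proof of Theorem 5 shows that quite different mixing distributions approximate $f_0$ arbitrarily well.

Three limits of the results should be noted. Theorem 5 concerns near-maximizers, as do the theorems of [3], and does not assert that the exact maximizer is inconsistent. For the quadratic penalty (6), we prove a polynomial range of orders but do not find its critical exponent. Finally, true components that share a location are covered by our consistency results only for fixed $p$.

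## APPENDIX

### Proof of Lemma 1

The density $f_0$ is bounded and has exponentially bounded tails. By the Borel–Cantelli lemma, almost surely for all large $n$ and all distinct $i,i'\le n$,

$$|Y_i|\le n,\qquad |Y_i-Y_{i'}|\ge n^{-4},\qquad f_0(Y_i)\ge n^{-4}. \tag{10}$$

Indeed, each requirement fails for some index with probability $O(n^{-2})$.

Call a component *narrow* if $\lambda>n^D$, and *regular* if $n^{-6}\le\lambda\le n^D$ and $|\xi|\le2n^6$. Any other component is at most $n^{-6}$ on $[-n,n]$. A narrow component is at most $\lambda e^{-\lambda n^{-4}/2}\le n^{-6}$ at all observations except one nearest to its location.

There is a deterministic family of at most $n^C$ functions on $[-n,n]$ such that every regular $f$ has a majorant $g$ in the family with $\int_{-n}^n(g-f)\le n^{-2}$. To construct it, put $H=n^{D+3}$. If $|\eta|>H$, first replace $f$ by its majorant

$$f(y;\xi,\lambda,H\operatorname{sgn}\eta)+n^D\Phi(-H|y-\xi|),$$

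at an $L^1$ cost of at most $2n^{-3}$. The resulting functions, together with the regular $f$ having $|\eta|\le H$, are indexed by boxes of polynomial size. They have polynomial Lipschitz constants in the supremum norm. Take a grid with uniform error $n^{-4}$ and add $n^{-4}$.

Given $G$, round its weights up to multiples $\bar\pi_k$ of $n^{-3}$, and define on $[-n,n]$

$$\bar g=n^{-2}f_0+\sum_{k\text{ regular}}\bar\pi_kg_k .$$

For $G\in\Gamma_p$ there are at most $n^{Cp}$ such functions. Moreover $\int(\bar g-f_G)_+\le4n^{-2}$, so

$$\int\sqrt{\bar gf_0}\le1-h(G)^2/2+2/n .$$

Apply Markov's inequality to $\prod_i\{\bar g(Y_i)/f_0(Y_i)\}^{1/2}$, and take a union bound over $\bar g$ and $p\le n$. With a sufficiently large $C'$, almost surely for all large $n$,

$$\sum_i\log\frac{\bar g(Y_i)}{f_0(Y_i)}\le2n\log\int\sqrt{\bar gf_0}+C'p\log n\le-nh(G)^2+4+C'p\log n .$$

By (10), $\bar g(Y_i)\ge n^{-2}f_0(Y_i)\ge n^{-6}$. Hence $f_G(Y_i)\le\bar g(Y_i)\prod_k(1+n^6\lambda_k)$, where the product is over the narrow components assigned to $Y_i$. Each narrow component occurs in one product only. Taking logarithms proves the lemma. ∎

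### Proof of Lemma 2

Fix a location $\xi$. The terms attached to other locations are analytic near $\xi$. Therefore the sum of the right-hand formulas at $\xi$ and the sum of the left-hand formulas are the same entire function.

The exponents $\pm\lambda$ in their difference are all distinct. It thus suffices to show that an identity

$$T+\sum_a\{P_a(\Phi(ax)-\tfrac12)+Q_a\phi(ax)\}=0,$$

whose coefficients are exponential polynomials with real exponents, forces all coefficients to vanish.

As $x\to+\infty$, the exponential polynomial $T+\frac12\sum P_a$ decays faster than every exponential, so it is zero. Suppose that $a$ is the smallest index with $(P_a,Q_a)\ne(0,0)$. Let $R(z)=\Phi(-z)/\phi(z)$ be the Mills ratio. Then $Q_a-P_aR(ax)$ also decays faster than every exponential.

Taking the largest exponent in $P_a$ and $Q_a$, we obtain polynomials $(P,Q)\ne(0,0)$ such that $Q-PR(ax)$ decays exponentially. Clearly $P\ne0$. The rational function $Q/P$ then has the same asymptotic series as $R(ax)$. This is impossible, because the series $\sum_k(-1)^k(2k-1)!!\,z^{-2k-1}$ of $R$ diverges, whereas that of a rational function converges for large $z$. ∎

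### Proof of Lemma 3

Put $\sigma=\operatorname{sgn}(y-\xi_{0j})$ and $f^\sigma(y;\theta)=\lambda e^{-\sigma\lambda x}\Phi(\eta x)$. This function is smooth in $\theta$, and it equals $f$ when $\chi(y)=0$. When $\chi(y)=1$, we have $|x|\le|\Delta\xi|$ and

$$f-f^\sigma=\lambda(e^{-\lambda|x|}-e^{\lambda|x|})\Phi(\eta x)=-\lambda^2|x|+O(x^2),\qquad f''-(f^\sigma)''=O(1).$$

Taylor's formula for $f^\sigma$ and $(f^\sigma)''$ gives (4) and (5).

The inequality $\phi(z)\le C(1+|z|)\Phi(z)$ gives $\|\nabla^2f^\sigma\|\le C(1+y^4)f^\sigma$. If $\eta_{0j}\ne0$, comparison of the exponential and Gaussian tails bounds this by $Cf(y;\theta_{0j})^{3/4}$ for $\theta$ near $\theta_{0j}$. ∎

### Proof of Theorem 1

**Part (b).** If two distinct true atoms mirror each other, move equal masses from both to $\eta=0$ until one is exhausted. Otherwise there is an atom with $\eta=0$, and either $p>p_0$ or another true atom $(\xi,\lambda,\eta')$ has the same $(\xi,\lambda)$. Split the symmetric atom equally between $\eta=\pm1$ in the first case, and between $\pm\eta'$ in the second. By (3) the density is unchanged, and the order is at most $p$.

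**Part (a).** By (8), only the deterministic inequality needs proof. We use the normalized Taylor argument of [7,9], allowing atoms to leave every compact set.

*Step 1: $L\le C_ph$.* Suppose that $h/L\to0$ along a sequence in $\Gamma_p$. Pass to a subsequence on which the number of atoms is constant, the weights converge, each parameter converges in the extended real line, and $u/L\to0$ almost everywhere.

A component density tends to zero almost everywhere if $|\xi|\to\infty$, $\lambda\to0$ or $\lambda\to\infty$. Otherwise it tends to (1), possibly with $\eta=\pm\infty$. In that case $\Phi(\eta x)$ means $1\{\pm x>0\}$.

Let $\mathcal C_j$ be the set of atoms tending to $\theta_{0j}$. Every other atom has weight $O(L)$. We may thus assume that $\pi_k/L\to w_k\ge0$ for those other atoms, and that

$$\frac{\sum_{\mathcal C_j}\pi_k-\pi_{0j}}L\to c_j,\qquad\frac{\sum_{\mathcal C_j}\pi_k\Delta\theta_k}L\to v_j,\qquad\frac{\sum_{\mathcal C_j}\pi_k\Delta\theta_k\Delta\theta_k^T}L\to\Sigma_j .$$

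Each $\Sigma_j$ is positive semidefinite. By the definition of $L$, these limits are not all zero. Also $\sum c_j+\sum w_k=0$. Pointwise Taylor expansion gives

$$\sum_j\big(c_jf+v_j\cdot\nabla f+\tfrac12\operatorname{tr}(\Sigma_j\nabla^2f)\big)(y;\theta_{0j})+\sum_kw_kf(y;\theta_k^*)=0\quad\text{a.e.}, \tag{11}$$

where $\theta_k^*$ are the limiting parameters and vanishing densities are omitted. On the half-line $\sigma(y-\xi_{0j})>0$, the $j$th term has the form

$$\lambda_{0j}e^{-\sigma\lambda_{0j}x}\{P_j^\sigma(x)\Phi(\eta_{0j}x)+Q_j^\sigma(x)\phi(\eta_{0j}x)\}$$

with polynomials $P_j^\sigma,Q_j^\sigma$.

First suppose that no true atom is mirrored. Fix a pair $(\xi,\lambda)$. Its true atoms have distinct positive values of $|\eta_{0j}|$. Lemma 2 gives $Q_j^\sigma=0$. It also shows that $P_j^\sigma$ is the constant $\sum w_k\ge0$, summed over the $k$ with $\theta_k^*=(\xi,\lambda,-\eta_{0j})$. The purely polynomial term of Lemma 2 gives, for this pair,

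$$\tfrac12\sum_jP_j^\sigma+\tfrac12\sum_{|\eta_k^*|<\infty}w_k+\sum_{\eta_k^*=\sigma\infty}w_k=0 .$$

All terms are nonnegative. Hence every $w_k$ appearing in (11) is zero, and $P_j^\sigma=0$.

Drop the index $j$. The coefficient of $x^2$ in $P^\sigma$ is $\Sigma_{22}/2$, and that of $x^3$ in $Q^\sigma$ is $-\eta\Sigma_{33}/2$. Both vanish. By positive semidefiniteness, only $\Sigma_{11}$ can be nonzero, and then

$$P^\sigma=c+\sigma\lambda v_1+(\lambda^{-1}-\sigma x)v_2+\tfrac12\lambda^2\Sigma_{11},\qquad Q^\sigma=-\eta v_1+xv_3-(\sigma\lambda\eta+\tfrac12\eta^3x)\Sigma_{11}. \tag{12}$$

These vanish for both signs $\sigma$, so $v$, $\Sigma$ and $c$ are zero. The identity $\sum c_j+\sum w_k=0$ eliminates the remaining $w_k$. This is a contradiction.

Now suppose that $p=p_0$ and the second alternative in (I) holds. Since $L$ is bounded, $h\to0$, so the limiting components add up to $f_0$. By Lemma 2, each unmirrored true atom requires a limiting atom with the same $(\xi,\lambda,|\eta|)$. Each symmetric true atom requires one with the same $(\xi,\lambda)$.

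These requirements use all $p_0$ atoms, one each. Comparing coefficients identifies their weights and their values of $\eta$ with the true ones. Thus every $\mathcal C_j$ is a singleton and there are no $w_k$. Since $\pi_k\|\Delta\theta_k\|\le L$ and $\Delta\theta_k\to0$, we also have $\Sigma_j=0$.

For an unmirrored atom, Lemma 2 and (12) give $c=0$ and $v=0$ as before. For a symmetric atom they give

$$\tfrac12\{c+\sigma\lambda v_1+(\lambda^{-1}-\sigma x)v_2\}+\phi(0)xv_3=0,\qquad\sigma=\pm1,$$

with the same conclusion. This is again a contradiction.

*Step 2: $M\le C_ph$.* Suppose that $h/M\to0$ along a sequence. By Step 1, $L=o(M)$. Let $F=\int_{V_0}f\,dG$, and let $\rho$ be the sum of the triangular functions $\pi_k\lambda_k^2|y-\xi_k|\chi_k(y)$ over the atoms in the boxes.

With $t_k=|\Delta\xi_k|$, the $k$th triangle has base $t_k$ and height of order $\pi_kt_k$. Thus $\|\rho\|_2\le CM$, and (4) gives $\|u-F+\rho\|_2\le CL$. Since $f_0$ is bounded, $\min(|u|,1)\le C|\sqrt{f_G}-\sqrt{f_0}|$. Therefore

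$$\|\min(|F-\rho|,1)\|_2=o(M),\qquad\|\min(F,1)\|_2\le CM. \tag{13}$$

Choose an atom maximizing $\pi_kt_k^{3/2}$. Let $t$ be its displacement, and let $V_j$ be its box. Then $M\le pt^{3/2}$. Put $a=Mt^{-1/2}$, so that $M\le a\le p$, and define

$$\tilde F(z)=F(\xi_{0j}+tz)/a,\qquad\tilde\rho(z)=\rho(\xi_{0j}+tz)/a .$$

By (13), $\tilde F-\tilde\rho\to0$ almost everywhere along a subsequence.

The rescaled triangles have bases $t_k/t$ and heights at most $C(t/t_k)^{1/2}$. Along a further subsequence, each tends almost everywhere to zero or to a triangle. The chosen one has a nonzero limit. Hence $\tilde\rho$ tends to a nonzero function of compact support.

A term of $\tilde F$ has the form $He^{-s|z-z_0|}\Phi(\eta t(z-z_0))$, with $s=\lambda t$ and $H=\pi\lambda/a$. Every SLN density is at least $\lambda/(2e)$ on an interval of length $1/\lambda$. So (13) gives

$$\min(\pi\lambda,1)\le CM\sqrt\lambda .$$

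If $\pi\lambda\le1$, it follows that $H\le Cs^{1/2}$. Otherwise $M\ge c\lambda^{-1/2}$, so $t\ge c\lambda^{-1/3}$ and $H\le\lambda/M\le Cs^{9/4}$.

Along a subsequence, the term therefore tends to zero almost everywhere if $s\to0$ or $s\to\infty$. If $s$ has a finite positive limit, $H$ is bounded, and the term tends either to zero or to a function that is positive on a half-line. All terms are nonnegative, so the limit of $\tilde F$ is zero or has unbounded support. It cannot equal the limit of $\tilde\rho$. ∎

### Proof of Theorem 2

We have $h^2\le\int u^2/f_0$ and $f_0\ge\pi_{01}f(\cdot;\theta_{01})$. The linear terms in (4) cancel. By the last assertion of Lemma 3, the remainders contribute $O(t_n^4)$, since $\int f(y;\theta_{01})^{1/2}dy<\infty$.

The triangular terms occur only for the location split, where they contribute $O(t_n^3)$. In both cases $nh^2\to0$. The Hellinger affinity of the two sample laws is $(1-h^2/2)^n\to1$. Their likelihood ratio thus tends to one in $L^1$, which gives both assertions. ∎

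### Proof of Theorem 3

Let $\Xi$ be the set of true locations. Put $d(y)=\min\{1,\operatorname{dist}(y,\Xi)\}$, $d_k=d(\xi_k)$ and

$$W=\sum_k\pi_k\lambda_k^2d_k^{3/2}.$$

Then $M\le CW$. No constant in this proof depends on $p$, $S$ or $G$.

*Step 1: the kinks.* We claim that, for every $\gamma\in(0,1/20]$,

$$W\le C\big(\gamma S^3L+\gamma^{-3/2}p^2S^{1/2}h\big). \tag{14}$$

On $\mathbb R\setminus\Xi$, in the sense of distributions,

$$u''=R-\sum_k\pi_k\lambda_k^2\delta_{\xi_k},\qquad|R(y)|\le CS^3L/d(y)^2 .$$

To verify the bound, note that the atoms in $V_0$ contribute at most $CS^3G(V_0)$. For the other atoms, use (5) and $\chi_k(y)\le|\Delta\xi_k|^2/d(y)^2$.

Put $\tau=\gamma/p$. Among the atoms with $d_i>0$, select a maximal family for which the intervals $[\xi_i-\tau d_i,\xi_i+\tau d_i]$ are disjoint. The function $d$ is 1-Lipschitz. So every atom with $d_k>0$ satisfies $d_k\le2d_i$ and $|\xi_k-\xi_i|\le3\tau d_i$ for some selected $i$.

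On $I_i=[\xi_i-4\tau d_i,\xi_i+4\tau d_i]$ we have $4d_i/5\le d\le6d_i/5$. The intervals $I_i$ containing a given point therefore have comparable lengths and disjoint cores, so their number is bounded by an absolute constant.

Let $\varphi\ge0$ be smooth, equal to one on $[-3,3]$ and supported in $(-4,4)$. Test $u''$ against $\varphi((y-\xi_i)/(\tau d_i))$. All kinks have the same sign, so

$$\sum_{k:\,|\xi_k-\xi_i|\le3\tau d_i}\pi_k\lambda_k^2\le C\tau S^3L/d_i+C(\tau d_i)^{-3/2}\|u\|_{L^2(I_i)} .$$

Multiply by $d_i^{3/2}$ and sum over the at most $p$ selected atoms. By the Cauchy–Schwarz inequality,

$$W\le Cp\tau S^3L+C\tau^{-3/2}p^{1/2}\|u\|_2 .$$

Since $f_G\le S$, we have $\|u\|_2\le CS^{1/2}h$. This proves (14).

It now suffices to prove (9) for $L$ alone. Suppose that no constants $A,C$ work. For each integer $N$, take a counterexample with $A=N$ and $C=N^N$, and replace its $S$ by $NS$. This gives a sequence with

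$$S\to\infty,\qquad p^2h<LS^{-N}.$$

Along this sequence, write $a\approx b$ if $a-b=O(LS^{-m})$ for every fixed $m$. The relation $a\approx0$ is preserved by multiplication by a fixed power of $S$. For $a\ge0$ it also implies $\sqrt{aL}\approx0$. We have $p^2h\approx0$, and (14) with $\gamma=S^{-m}$, for arbitrary $m$, gives $W\approx0$. We shall deduce that $L=o(L)$.

*Step 2: moving the atoms to the true locations.* Move each atom to a nearest true location, keeping $(\lambda,\eta)$ fixed. Let $\nu_j$ be the measure on $(\lambda,\eta)$ formed by the atoms moved to $\xi_{0j}$. Define

$$\mu_j=\nu_j-\pi_{0j}\delta_{(\lambda_{0j},\eta_{0j})},\qquad e_j=\int_{V_j}\Delta\xi\,dG,$$

$$F_j(x)=\int\lambda e^{-\lambda|x|}\Phi(\eta x)\,d\mu_j+e_j\,\partial_\xi f(\xi_{0j}+x;\theta_{0j}),\qquad\tilde u(y)=\sum_jF_j(y-\xi_{0j}).$$

Moving the atoms of $V_0$ changes the density in supremum norm by at most a constant times $S\sum_{V_0}\pi_k\lambda_kd_k$, and

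$$\sum_{V_0}\pi_k\lambda_kd_k\le\sqrt{LW}\approx0. \tag{15}$$

On $V_j$, the map $\theta\mapsto\partial_\xi f(\cdot;\theta)$ is Lipschitz into $L^1$. Hence moving the atoms of $V_j$, with the correction $e_j\partial_\xi f$, has an $L^1$ error of at most

$$C\int_{V_j}|\Delta\xi|\,\|\Delta\theta\|\,dG\le C\sqrt{WL}\approx0 .$$

As $\|u\|_1\le2h\approx0$, we obtain $\|\tilde u\|_{L^1(I)}\approx0$ for every bounded interval $I$.

For a smooth function $g(\lambda,\eta)$, Taylor's formula on $V_j$ gives

$$\Big|\int g\,d\mu_j\Big|\le CL\Big(\|g\|_{C^2(V_j)}+\sup_{\operatorname{supp}\nu_j}|g|\Big). \tag{16}$$

In particular, $|F_j^{(k)}(x)|\le C_kLS^{k+1}$ for $x\ne0$. On either interval of length $\delta$ adjacent to $\xi_{0j}$, use the interpolation inequality

$$\|\tilde u^{(k)}\|_\infty\le C_k\big(t^{-k-1}\|\tilde u\|_1+t\|\tilde u^{(k+1)}\|_\infty\big),\qquad0<t\le\delta .$$

Taking $t=S^{-m}$, with $m$ arbitrary, gives

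$$\tilde u^{(k)}(\xi_{0j}\pm)\approx0\qquad\text{for every }k. \tag{17}$$

The true locations are distinct, so the terms with index $l\ne j$ are smooth at $\xi_{0j}$. Thus the jump of every derivative of $F_j$ at zero is $\approx0$.

*Step 3: all one-sided derivatives of $F_j$ at zero are negligible.* Fix $j$, and write $\mu,\nu,\lambda_0,\eta_0$ for the corresponding quantities. The jump of $F_j$ itself is $e_j\lambda_0^2$. Hence $e_j\approx0$, and its term may be ignored.

The even part of the kernel is $\frac12\lambda e^{-\lambda|x|}$. The jumps of odd order come from this part alone, and they give

$$\int\lambda^{2k}\,d\mu\approx0,\qquad k\ge1 .$$

Consequently the $\nu$-integrals of $\lambda^2(\lambda^2-\lambda_0^2)^2$ and $\lambda^2(\lambda^2-\lambda_0^2)$ are $\approx0$. It follows that

$$\int\lambda^2(\lambda-\lambda_0)^2d\nu\approx0,\qquad\int\lambda^2(\lambda-\lambda_0)\,d\nu\approx0. \tag{18}$$

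For every fixed smooth function $P(\lambda,\eta)$ bounded in absolute value by a polynomial, we deduce that

$$\int\lambda(\lambda-\lambda_0)P\,d\mu\approx0. \tag{19}$$

Indeed, the integrand vanishes at the true atom, so $\mu$ may be replaced by $\nu$. Write $P=P(\lambda_0,\eta_0)\lambda/\lambda_0+P_1$. The second relation in (18) handles the first term. Since $P_1(\lambda_0,\eta_0)=0$, we have $\int P_1^2d\nu\le CLS^C$. The first relation in (18) and the Cauchy–Schwarz inequality handle $P_1$.

Put $m_b=\int\lambda\eta^b\,d\mu$. By (19),

$$\int\lambda^a\eta^b\,d\mu\approx\lambda_0^{a-1}m_b\qquad\text{for integers }a\ge1,\ b\ge0 .$$

Taking $a=2$ and $b=0$ gives $m_0\approx0$. The jump of order $2k$ comes from the odd part of the kernel, and gives

$$\sum_{b\text{ odd},\ b<2k}\binom{2k}{b}\Phi^{(b)}(0)\,\lambda_0^{2k-b}m_b\approx0 .$$

Since $\Phi^{(b)}(0)\ne0$ for odd $b$, induction yields $m_b\approx0$ for all odd $b$. Since $\Phi^{(b)}(0)=0$ for even $b\ge2$, these moments and $m_0$ account for all the one-sided derivatives. Therefore

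$$F_j^{(k)}(0\pm)\approx0\qquad\text{for all }j,k. \tag{20}$$

*Step 4: analytic continuation.* On the sectors $\pm\operatorname{Re}z>2|\operatorname{Im}z|$, the function $\Phi(\eta z)$ is bounded uniformly in real $\eta$. Also $|\lambda e^{\mp\lambda z}|\le1/|\operatorname{Re}z|$ there. By (16), $F_j/L$ extends from each half-line to a locally bounded sequence of holomorphic functions on the corresponding sector.

By Montel's theorem, along a subsequence, each $F_j/L$ converges with all its derivatives, locally uniformly on $\mathbb R\setminus\{0\}$, to a real analytic function $F_j^*$. Step 2 gives $\sum_jF_j^*(y-\xi_{0j})=0$ outside $\Xi$.

The function $\sum_{l\ne j}F_l^*(y-\xi_{0l})$ is analytic near $\xi_{0j}$. By (17) and (20), all its derivatives at $\xi_{0j}$ are zero, so it vanishes near that point. Hence $F_j^*$ vanishes on a punctured neighbourhood of zero, and therefore on both half-lines. In particular,

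$$F_j(x)=o(L),\qquad F_j'(x)=o(L)\qquad\text{for every }x>0 .$$

*Step 5: recovering the loss.* Again fix $j$. For fixed $x>0$,

$$F_j'(x)+\lambda_0F_j(x)\approx\int\lambda e^{-\lambda x}\{\eta\phi(\eta x)-(\lambda-\lambda_0)\Phi(\eta x)\}\,d\mu .$$

By (19), we may discard the second term and replace $e^{-\lambda x}$ by $e^{-\lambda_0x}$ in the first. This gives

$$\int\lambda\eta\phi(\eta x)\,d\mu=o(L). \tag{21}$$

Because $\eta_0\ne0$, the function

$$\zeta(\eta)=1-\frac{\eta\phi(\eta/\eta_0)}{\eta_0\phi(1)}$$

vanishes at $\eta_0$ and satisfies $\zeta(\eta)\ge c\min\{1,(\eta-\eta_0)^2\}$. Combining (21) at $x=1/|\eta_0|$ with $m_0\approx0$ gives

$$\int\lambda\min\{1,(\eta-\eta_0)^2\}\,d\nu=o(L). \tag{22}$$

Now $W\approx0$, (18) and (22) show that $\int_{V_j}\|\Delta\theta\|^2dG=o(L)$.

An atom of $V_0$ that was moved to $\xi_{0j}$ satisfies $d_k>\delta$, $|\lambda_k-\lambda_0|>\delta$ or $|\eta_k-\eta_0|>\delta$. Apply (15) to the first kind of atom, (18) and the Cauchy–Schwarz inequality to the second, and (22) to the third. We obtain

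$$\sum_{V_0}\pi_k\lambda_k=o(L).$$

Consider the three functions

$$g=\lambda,\qquad g=\lambda e^{-\lambda},\qquad g=\lambda\eta\phi(2\eta/\eta_0).$$

Each satisfies $|g|\le C\lambda$. Each also satisfies $\int g\,d\mu=o(L)$, by $m_0\approx0$, (19) and (21). Taylor's formula therefore gives

$$\{G(V_j)-\pi_{0j}\}\,g+\partial_\lambda g\int_{V_j}\Delta\lambda\,dG+\partial_\eta g\int_{V_j}\Delta\eta\,dG=o(L),$$

with $g$ and its derivatives evaluated at $(\lambda_0,\eta_0)$. These three equations form a nonsingular system, since the derivatives of $e^{-\lambda}$ at $\lambda_0$ and of $\eta\phi(2\eta/\eta_0)$ at $\eta_0$ are nonzero.

Thus the mass error and the first moments in $\lambda$ and $\eta$ are $o(L)$ in each box. The first moment in $\xi$ is $e_j\approx0$. Finally,

$$G(V_0)=\sum_j\{\pi_{0j}-G(V_j)\}=o(L).$$

Every term of $L$ is $o(L)$, which is the required contradiction. ∎

### Proof of Theorem 4

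(a) For the stated $p$ and $r$, inequality (8) gives $J_n(G)<n$ for all large $n$. By Condition 2, every atom has $\lambda,|\alpha|<(\log n)^B$. We may therefore take $S=(\log n)^{2B}$ in (9). Since (8) also gives $h^2\le C(p\log n+r)/n$, the bound follows. For the stated $p_n,r_n$, its right-hand side is $O((\log n)^{-A'})$.

(b) By (8), $nh^2+J_n(G)=O(n^\beta\log n)$. Almost surely $s_n^2$ has a finite positive limit. The form (6) then gives $\lambda^2+\alpha^2=O(n^{2\beta}\log n)$ for every atom, so we may take $S=O(n^{2\beta}\log n)$. The right-hand side of (9) is

$$O\big(n^{(5/2+2A)\beta-1/2}(\log n)^{A+1/2}\big).$$

Any $0<\beta<1/(5+4A)$ suffices. ∎

### Proof of Theorem 5

We use the standard bump perturbations of nonparametric lower bounds [15]. We then invert the Laplace kernel by a differential operator, as in [13], and discretize by matching moments, as in [11].

Put $\Lambda=(\log n)^{2/3}$ and $K(x)=\frac\Lambda2e^{-\Lambda|x|}$. Let $N=\lceil Hn^{1/5}\rceil$, where the constant $H$ will be chosen later.

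*Step 1: a perturbation that raises the likelihood.* Take a nonzero smooth function $\psi$, supported in $(0,1)$, with integral zero. For $1\le k\le N$ put

$$\psi_k(y)=\psi(Ny-k+1),\qquad X_k=\sum_{i\le n}\psi_k(Y_i)/f_0(Y_i).$$

The density $f_0$ is bounded above and below on $[0,1]$. Hence $EX_k=0$, $EX_k^2\asymp n/N$ and $EX_k^4\le C(n/N)^2$. Hölder's inequality gives $E|X_k|\ge c\sqrt{n/N}$.

Changing one observation changes $\sum_k|X_k|$ by at most a constant. By the bounded differences inequality, $\sum_k|X_k|\ge c_1\sqrt{nN}$ except with probability $e^{-cN}$, which is summable in $n$.

For $s\in\{-1,1\}^N$, let $g_s=N^{-2}\sum_ks_k\psi_k$. Then $|g_s|\le CN^{-2}$ and $|g_s''|\le C$. Almost surely for all large $n$, the choice $s_k=\operatorname{sgn}X_k$ gives

$$\sum_ig_s(Y_i)/f_0(Y_i)\ge c_1\sqrt n\,N^{-3/2}. \tag{23}$$

*Step 2: representation by narrow Laplace components.* Fix any $s$ and put $\tilde f=f_0+g_s$. All estimates below are uniform in $s$. Since $K-\Lambda^{-2}K''=\delta_0$, we have $\tilde f=K*\nu$, where

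$$\nu=\Lambda^{-2}\sum_j\pi_{0j}\lambda_{0j}^2\delta_{\xi_{0j}}+w(y)\,dy,\qquad w=\tilde f-\Lambda^{-2}\tilde f''\quad\text{a.e.}$$

The signed measure $\nu$ has total mass one. For each true component,

$$|f''|\le\lambda^2f+C|\eta|(1+|x|)e^{-\lambda|x|}\phi(\eta x)\le C(1+x^2)f .$$

For a small constant $c$, this is at most $\Lambda^2f/2$ on $|x|\le c\Lambda$. On the complement, the term containing $\phi$ has integral $O(e^{-c'\Lambda^2})=o(n^{-10})$. It follows that

$$\int(|w-f_0|-f_0)_+=O(n^{-10}).$$

Choose $T=O(\log n)$ with $\int_{|y|>T}f_0\le n^{-10}$, and set $\bar w=\min(w_+,2f_0)1_{[-T,T]}$. Then $\bar w\ge0$ and $\|w-\bar w\|_1=O(n^{-10})$.

*Step 3: discretization.* Divide $[-T,T]$ into $O(T/\ell)$ intervals of length at most $\ell=n^{-1/5}\Lambda^{-2}$. On each interval, replace $\bar w(y)\,dy$ by an equal point mass at its barycentre. Keep the atoms of $\nu$.

For an interval $I$ not containing $y$, Taylor's formula bounds the resulting change in the convolution at $y$ by

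$$C\Lambda^2\ell^2\int_IK(y-\xi)\bar w(\xi)\,d\xi .$$

For an interval containing $y$, the Lipschitz bound for $K$ gives $C\Lambda^2\ell^2\sup_If_0\le C\Lambda^2\ell^2f_0(y)$. Here we used $|(\log f_0)'(y)|\le C(1+|y|)$ and $\ell T\to0$.

Normalize the discrete measure, whose mass is $1+O(n^{-10})$. Give every atom scale $1/\Lambda$ and skewness zero. The resulting mixing distribution $G_s$ has $O(n^{1/5}(\log n)^{7/3})$ atoms, and

$$|f_{G_s}-\tilde f|\le\varepsilon_nf_0+\rho_s,\qquad\varepsilon_n=Cn^{-2/5}\Lambda^{-2}, \tag{24}$$

where $\rho_s=C\,K*|w-\bar w|$ satisfies $\|\rho_s\|_1+\|\rho_s\|_\infty\le n^{-9}$.

*Step 4: comparison of likelihoods.* Let $U=\{f_0\ge n^{-4}\}$. By (10), all observations eventually lie in $U$. Define

$$z_s=1_U\,(f_{G_s}-\tilde f)/f_0 .$$

By (24), $|z_s|\le2\varepsilon_n$. Both densities integrate to one and $P(Y_1\notin U)=O(n^{-3})$, so $|Ez_s(Y_1)|=O(n^{-3})$.

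Hoeffding's inequality and a union bound over the $2^N$ sign vectors show that, almost surely for all large $n$,

$$\max_s\Big|\sum_iz_s(Y_i)\Big|\le C\varepsilon_n\sqrt{nN}+1=o(n^{1/5}).$$

Choose $s$ as in (23), and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. We obtain

$$l_n(G_s)-l_n(G_0)\ge c_1\sqrt n\,N^{-3/2}-C_1nN^{-4}-o(n^{1/5}),$$

where $c_1$ and $C_1$ do not depend on $H$. Fix $H$ so large that $c_1H^{-3/2}>2C_1H^{-4}$. The right-hand side is then at least a positive multiple of $n^{1/5}$.

Finally, $G_s\in\Gamma_{p_n}$ for large $n$, and $J_n(G_s)=O(n^{1/5}(\log n)^{-2/3})=o(n^{1/5})$. Taking $G_n=G_s$ proves the theorem. ∎

## REFERENCES

1. Azzalini A. A class of distributions which includes the normal ones. Scandinavian Journal of Statistics 1985; 12: 171-178.
2. Doğru FZ, Arslan O. Parameter estimation for mixtures of skew Laplace normal distributions and application in mixture regression modeling. Communications in Statistics: Theory and Methods 2017.
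3. Wu W, Yang X. Penalized maximum likelihood estimator for finite Skew-Laplace-Normal mixtures. Tobacco Regulatory Science 2021; 7(4-1): 776-787.
4. Chen J, Tan X, Zhang R. Inference for normal mixtures in mean and variance. Statistica Sinica 2008; 18: 443-465.
5. Jin L, Xu W, Zhu LP, Zhu LX. Penalized maximum likelihood estimator for skew normal mixtures. arXiv:1608.01513, 2016.
6. Tanaka K. Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. arXiv:0710.2183, 2007.
7. Chen J. Optimal rate of convergence for finite mixture models. Annals of Statistics 1995; 23: 221-233.
8. Ho N, Nguyen X. Singularity structures and impacts on parameter estimation in finite mixtures of distributions. arXiv:1609.02655, 2016.
9. Manole T, Ho N. Refined convergence rates for maximum likelihood estimation under finite mixture models. arXiv:2202.08786, 2022.
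10. Le D, Nguyen H, Pham T, Rinaldo A, Ho N. Characterizing heterogeneous rates in finite mixture estimation via partial optimal transport. arXiv:2609.16622, 2026.
11. Gao F, van der Vaart A. Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electronic Journal of Statistics 2016; 10: 608-627.
12. Scricciolo C. Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. arXiv:1708.05445, 2017.
13. Bariletto N, Le D, Rinaldo A, Ho N. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845, 2026.
14. Wong WH, Shen X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics 1995; 23: 339-362.
15. Tsybakov AB. Introduction to Nonparametric Estimation. New York: Springer 2009.
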